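# On Trading Search for Learning in Large-Margin Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron-style learners for beam search have a mistake bound of (R/γ)² under a level or global margin γ, however wide the beam. We determine how far more search can reduce this bound. We consider trees of large depth d and branching factor c, with one target path and any number of features, searched with width b and horizon h at most 2^{√d}. Learners that fix a linear ranking function before each search gain nothing. For unrestricted learners we prove lower bounds and match them up to constant factors. In breadth-first search the optimal saving is a factor of order 1 + log_{cd} b under a level margin and 1 + log_c b under a global margin. In best-first search we find the trade-off among width, horizon and mistakes. For example, on binary trees with horizon d², the saving is constant under a level margin and of order 1 + min{log² b, log d} under a global margin. Finally, we extend the breadth-first analysis to ambiguous training data.

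## 1. Introduction

A beam search can compensate for a poor heuristic by keeping more nodes or by running longer. When the heuristic is learned, search effort should therefore be able to replace training. This paper determines the rate of exchange.

Daumé III and Marcu (2005) introduced Perceptron-style updates for beam search. Xu and Fern (2007) showed that separability alone does not make these updates converge, and identified two conditions that do. A *level margin* suffices for their breadth-first learner, and a *global margin* for their best-first learner. Both give the mistake bound (R/γ)², where R bounds the distance between feature vectors. For ambiguous data their bound decreases with the beam width, which they read as a trade-off between search and learning (see also Xu et al., 2009). However, it decreases only to a limit of the same form, although exhaustive search makes no mistakes at all.

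Related questions arise in list prediction. Moran et al. (2023) characterize optimal mistake bounds by a list Littlestone dimension and analyze a list Perceptron. Joshi et al. (2025) obtain a logarithmic saving from multiple answers for finite classes. Those models have no search tree, so they do not address depth, horizon, or the loss of pruned nodes.

We first give counter examples that limit every learner, including randomized learners with unlimited computation. We then give algorithms that meet these limits, for trees with one target path and with width and horizon at most 2^{√d}. The two margins turn out to behave very differently. For fixed c, large fixed R/γ and growing d, the breadth-first width that removes all mistakes is (cd)^{Θ(R²/γ²)} under a level margin. Under a global margin it is c^{Θ(R²/γ²)}, independent of the depth. Our main construction concerns best-first search under a global margin, where the width enters through a squared logarithm.

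## 2. Problem Setup

A *training instance* is a finite tree of depth d with root I. Each node v has at most c ≥ 2 children and a feature vector f(v) ∈ ℝ^m, where m is unrestricted. Any two feature vectors in an instance are within distance R. One path from I to depth d is the *target path*. Its nodes are *targets* and its last node is the *goal*. Section 5 allows several target paths.

**Definition 1 (Margins; Xu & Fern, 2007).** A vector w has *level margin* γ if w·f(v\*) − w·f(v) ≥ γ whenever v\* is a target and v is a non-target at the same depth of the same instance. It has *global margin* γ if this holds regardless of their depths.

We assume that some unit vector has margin γ on all instances, and write Γ = R/γ. After rescaling, R = 1 and some w\* with ‖w\*‖ ≤ Γ has margin 1. We use this scale throughout.

**Definition 2 (Online Beam Search).** In each round the learner searches a new instance, starting from the beam B₀ = {I}. Expanding a node *generates* its children and reveals their features.

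- In *breadth-first* search, all of B_j is expanded, and B_{j+1} is any set of at most b of the children.
- In *best-first* search, the learner expands one node of B_j. Then B_{j+1} is any set of at most b nodes taken from its children and the rest of B_j. At most h steps are allowed.

The round is a *mistake* if the goal never enters the beam. After the round, the instance and its target path are revealed.

The learner may remember everything it has seen, but it cannot recover a pruned node. Let M be the smallest worst-case total number of mistakes of a deterministic learner. For breadth-first search, Theorem 7 of Xu and Fern gives M ≤ Γ². Our main result is the following.

**Theorem 1.** *There are absolute constants C and d₀ such that, for d ≥ d₀, c ≥ 2, 1 ≤ b ≤ 2^{√d}, d ≤ h ≤ 2^{√d} and Γ > 0,*

$$\frac18\left\lfloor\frac{\Gamma^2}{C(1+G)}\right\rfloor\;\le\; M\;\le\;\frac{C\,\Gamma^2}{1+G},$$

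*where G is given in Figure 1. The lower bound also holds for the expected mistakes of randomized learners.*

| Search | Margin | G |
|---|---|---|
| breadth-first | level | log_{cd} b |
| breadth-first | global | log_c b |
| best-first | level | min{ b/c, log_{cd} h } |
| best-first | global | min{ b/c, log_c(h/d), H ln²(2 + ξ) } |

*Figure 1.* The saving that search can provide. Here H = log_d h and ξ = b/(cH).

Section 3 proves the lower bound and Section 4 the upper bound. Symbols e with distinct subscripts denote orthonormal vectors.

## 3. Lower Bounds and Counter Examples

### 3.1. Linear Ranking Functions

Suppose that the learner chooses w before each round, and always keeps and expands the nodes with the highest scores w·f(v). Ties are broken by an ordering supplied with the instance. The learners of Xu and Fern behave this way until their first search error. The usual orthogonal construction (e.g., Chaudhuri & Tewari, 2015) shows that such learners gain nothing from search.

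**Counter Example 1.** Use the complete binary tree, with d ≥ 2, b < 2^d and h < 2^{d−1}. In round i ≤ ⌊Γ²⌋, choose σ_i = ±1 with σ_i w·e_i ≤ 0. Give the targets the feature σ_i e_i, give all other nodes the feature 0, and break ties against the targets. Then w\* = Σσ_i e_i has global margin 1.

Under w, every target ranks below every non-target. Breadth-first search therefore loses the target the first time it prunes. Best-first search either prunes the target child of I or exhausts its horizon below the other child. Each of the ⌊Γ²⌋ rounds is a mistake.

### 3.2. Unrestricted Learners

For the rest of this section the parameters are as in Theorem 1. Call a finitely supported distribution on instances *hard with cost E* if two conditions hold:

- Each instance has a vector of squared norm at most E with margin 1.
- Every deterministic search fails with probability at least 1/8.

**Lemma 1.** *If some distribution is hard with cost E, then every learner makes at least ⌊Γ²/E⌋/8 expected mistakes on some admissible sequence.*

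*Proof.* Draw ⌊Γ²/E⌋ independent instances and place them in disjoint sets of coordinates. The concatenation of their weight vectors serves as w\*. Conditional on the learner's random choices and the earlier rounds, each round is a mistake with probability at least 1/8. ∎

It now suffices to find a hard distribution of cost O(1 + g) for each term g that can attain the minimum in Figure 1. A global margin is also a level margin, so examples for the former apply to both.

To measure the use of the beam in a best-first run, let t(y) be the last step at which the beam meets the subtree rooted at y, or −1 if it never does. Say that y *outlasts* y′ if t(y) > t(y′), with ties broken by a fixed ordering of the nodes. The next observation is in the spirit of tree pebbling (Paterson & Hewitt, 1970).

**Lemma 2.** *Suppose that the goal enters the beam at step τ. If y has been generated by step τ and outlasts some target, then B_τ meets the subtree of y.*

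*Proof.* Every target y′ has t(y′) ≥ τ, so t(y) ≥ τ. Once y has been generated, a beam that misses its subtree can never meet it again. ∎

**Counter Example 2.** Take the complete c-ary tree of depth q ≤ d, with f(v) = e_v/√2. Extend each leaf to depth d by a path that repeats its feature, and choose the goal uniformly. Let w be √2 times the sum of e_v over the targets of depth at most q. Targets score 1 and other nodes score 0, so w has global margin 1 and cost 2(q + 1). The run does not depend on the goal. Three choices of q make the example hard.

(a) For breadth-first search, take q = ⌈log_c 2b⌉. The final beam contains at most half of the possible goals.

(b) For best-first search, take q = ⌈log_c(4h/d)⌉ ≤ d/2. Reaching a node of depth d requires at least d/2 expansions on its own path. So at most 2h/d ≤ c^q/2 such nodes are reached.

(c) For best-first search, take q = ⌈2b/(c − 1)⌉. We may assume q ≤ d, since otherwise b/c > d/4 is not the minimum. Let ρ_i be the number of siblings that outlast the target at depth i ≤ q. The ρ_i are independent and uniform on {0, …, c − 1}. By symmetry, Σρ_i ≥ q(c − 1)/2 ≥ b with probability at least 1/2. The subtrees of these siblings are disjoint and miss the goal, so by Lemma 2 success requires Σρ_i < b.

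A level margin permits many more possible goals at the same cost.

**Counter Example 3.** Let X = b for breadth-first search and X = ch for best-first search. A run reaches at most X nodes of depth d. Put q = ⌈4 log_{cd}(2X)⌉, which is at most d^{2/3} for large d. Divide the depths 1, …, d into q consecutive blocks of length at least ⌊d/q⌋.

The nodes are the words over {0, …, c − 1} of length at most d with at most one nonzero letter in each block. The number of words of length d is at least

$$\bigl(1+(c-1)\lfloor d/q\rfloor\bigr)^q\ge\max\{c,d^{1/3}\}^q\ge (cd)^{q/4}\ge 2X .$$

A uniformly random goal is therefore missed with probability at least 1/2.

Set f(I) = 0. If v ends in block i, obtain a(v) by deleting the trailing zeros of v that lie in block i, and set f(v) = e_{i,a(v)}/√2. Distinct nodes of equal depth have orthogonal features.

For each block i, give weight √2 to the coordinate (i, y), where y is the prefix of the goal preceding the block. If the goal has a nonzero letter in the block, also give weight 2√2 to (i, y′), where y′ is the prefix ending at that letter. At depths of the block before any such letter, the target scores 1 and all other nodes score 0. From that letter on, the target scores 2 and the others score at most 1. This gives level margin 1 at cost at most 10q = O(1 + log_{cd} X).

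### 3.3. Width Versus Horizon

The remaining term, H ln²(2 + ξ), comes from forcing a choice on the learner. It meets groups of branches before it can tell whether they matter. Exploring them at once uses up the horizon, and postponing them uses up the beam.

**Counter Example 4.** We may assume ξ ≤ d^{1/8}. Otherwise the term is at least (ln h)(ln d)/64 ≥ log_c h and is not the minimum. Put

$$q=\lceil128H\rceil,\qquad n=2\lceil d^{1/4}\rceil,\qquad W=\lceil \xi\rceil+1,\qquad N=(c-1)W .$$

A *comb* is a path of L consecutive blocks, each with W + 1 nodes, where L is uniform on {1, …, n}. Each of the first W nodes of a block has c − 1 additional children, called *exits*. The last node of a block is its *gate*. Expanding the gate reveals whether another block follows.

The root starts a comb of stage 1. For i < q, every exit of a stage-i comb starts a comb of stage i + 1. All lengths are independent. Every exit of stage q starts a path to depth d, called a *tail*. There is room for the tails because qn(W + 1) = O(d^{7/8}) < d.

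The target path leaves each comb that it enters through a uniformly random one of the N exits of the *last* block.

To define the features, let ℓ = ⌈log₂(W + 1)⌉. We use the standard dyadic factorization, with one coordinate for each proper dyadic subinterval of {1, …, 2^ℓ}. For j ≤ W + 1, let g_j be 1/√ℓ times the indicator of the ℓ intervals containing j. For i ≤ W, partition {i + 1, …, 2^ℓ} into at most ℓ dyadic intervals, and let p_i be √ℓ times their indicator. Then

$$\|g_j\|=1,\qquad \|p_i\|\le\ell,\qquad p_i\cdot g_j=\mathbf 1[j>i].$$

Give every possible block its own copy of these coordinates, and every possible comb or tail κ a further coordinate e_κ. The j-th node of a block of comb κ has feature (e_κ − g_j)/3. The nodes of tail κ have feature e_κ/3. All features are within distance 1. A node's feature depends only on its position, so it reveals nothing further about the lengths.

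**Lemma 3.** *For best-first search under a global margin, Counter Example 4 is hard with cost O(H ln²(2 + ξ)).*

*Proof.* Let w be the sum of 3e_κ over the q combs and the tail that the target path visits. For each of these combs, if the path leaves from the i-th node of the last block, add 3p_i in the coordinates of that block. Every target scores 1 and every other node scores 0. Also ‖w‖² ≤ 9(q + 1 + qℓ²), which is the claimed cost.

Now fix a deterministic search. Its run depends on the lengths but not on the choice of target exits. Let L_i be the length of the stage-i comb on the target path. Let ρ_i be the number of exits of its last block that outlast the target exit. Call stage i *good* if L_i ≤ n/2 and ρ_i ≥ (N − 1)/2.

The length L_i is uniform on {1, …, n}. Given all lengths and the earlier target exits, ρ_i is uniform on {0, …, N − 1}. So each stage is good with probability at least 1/4. If P is the probability of at least q/8 good stages, then q/4 ≤ Pq + (1 − P)q/8. Hence P ≥ 1/7.

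Suppose that there are at least q/8 good stages and that the goal enters the beam at step τ. Call a stage *confirmed* if the last gate of its target comb has been expanded by then. In a confirmed stage, all N exits of the last block have been generated. The subtrees counted by the ρ_i are disjoint and miss the goal, so by Lemma 2 the ρ_i of the confirmed stages sum to less than b. On the other hand,

$$\frac q{16}\cdot\frac{N-1}2\ge 4H(c-1)(W-1)\ge 2Hc\,\xi=2b .$$

Thus fewer than q/16 good stages are confirmed, and more than q/16 good stages are unconfirmed.

It remains to show that success of this kind is unlikely. Fix τ and condition on the run through step τ. That step generates at most one node z of depth d. Suppose that, in more than q/16 combs, the path to z leaves from a block of index at most n/2 whose gate is unexpanded. The node z can be the goal only if all these blocks are last in their combs.

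The run has revealed only the outcomes of expanded gates, so the lengths are still independent. For such a block of index k, the length of its comb is uniform on {k, …, n}. The block is therefore last with probability at most 2/n. Summing over τ, success of this kind has probability at most

$$h\,(2/n)^{q/16}\le h\,d^{-q/64}\le h\,d^{-2H}=1/h .$$

The search fails with probability at least 1/7 − 1/h ≥ 1/8. ∎

This completes the lower bound in Theorem 1.

## 4. Convergence of Online Updates

### 4.1. Projection Updates

Our learners judge a node by how far the weights would have to move if it were a target. Let v be generated but not yet expanded. Let V(v) be the set of vectors that have margin 1 on the nodes generated so far, when exactly the nodes on the path to v are treated as targets. The margin is level or global, as appropriate. The set V(v) is a polyhedron, and it contains w\* if v is a target.

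Write D(a, v) for the squared distance from a to V(v), with D = ∞ if V(v) is empty. Write proj(a, v) for the nearest point. Both are found by convex quadratic programming. For every u ∈ V(v),

$$\|u-\operatorname{proj}(a,v)\|^2\le\|u-a\|^2-D(a,v).\tag{1}$$

This is the inequality behind passive-aggressive learning (Crammer et al., 2006).

Figure 2 gives a search procedure with an integer parameter s ≥ 0. Each call follows a greedy *chain* and queues the other children for later visits. It combines limited discrepancy search (Harvey & Ginsberg, 1995) with the device of guessing an online learner's mistakes (Ben-David et al., 2009). Attias et al. (2026) also prune such guesses by a consistency test. Here the essential step is to postpone visits until one of them consumes a large part of the budget E.

```
Explore(v, a, E)
  Q ← ∅
  while v has depth less than d
    expand v; if it has no children, leave this loop
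    v ← a child maximizing a·f; add the other children to Q
    while |Q| > cs: Visit
  while Q ≠ ∅: Visit

Visit
  remove from Q a node y with the largest current D(a,y)
  if D(a,y) ≤ E: Explore(y, proj(a,y), E − D(a,y))
```

*Figure 2.* Search with a budget on squared weight change.

Every queued y has a sibling x on the chain with a·f(x) ≥ a·f(y). Every u ∈ V(y) therefore satisfies (u − a)·(f(y) − f(x)) ≥ 1, so

$$D(a,y)\ge1.\tag{2}$$

With initial budget K, at most K + 1 calls are active at once. Each holds at most c(s + 1) unexpanded nodes. Thus Explore is a best-first search of width at most c(s + 1)(K + 1), with at most d expansions per call.

**Lemma 4.** *Suppose that some u with ‖u − w‖² ≤ K has margin 1 on the nodes generated by Explore(I, w, K). Then the chain of some call ends at the goal.*

*Proof.* Consider a call (v, a, E) in which v is a target and ‖u − a‖² ≤ E. The initial call is one. Either its chain ends at the goal, or it queues a target y. When y is removed, u ∈ V(y), so D(a, y) ≤ E. By (1), the resulting call has the same two properties and starts deeper. ∎

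### 4.2. Counting Calls

Under a global margin, a long queue must contain an expensive node. Define

$$\psi(n)=\max\{1,(\ln n/80)^2\}.$$

The proof adapts the classical Hilbert-matrix argument for triangular truncation (Kwapień & Pełczyński, 1970).

**Lemma 5.** *Under a global margin, a queue with j ≥ 1 nodes contains a node y with D(a, y) ≥ ψ(⌈j/c⌉).*

*Proof.* Put n = ⌈j/c⌉. By (2) we may assume n ≥ 2. Choose queued nodes y₁, …, y_n with distinct parents, in order of increasing depth. Let x_i be the sibling of y_i on the chain. Then x_k lies on the path to y_i exactly when k < i.

Let r² = max_i D(a, y_i), which we may assume is finite, and let u_i = proj(a, y_i). Translate the features so that f(I) = 0, and hence ‖f(v)‖ ≤ 1 for all v. Let θ_i be the largest score under u_i of a generated node off the path to y_i. Nodes on that path score at least θ_i + 1. For i ≠ k, the node y_i is off the path to y_k, so

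$$\theta_i\le u_i\cdot f(y_i)\le u_k\cdot f(y_i)+2r\le\theta_k+2r .$$

For 1 ≤ i ≤ n and 1 ≤ k < n, put A_{ik} = u_i·f(x_k) − θ_i − ½. Then A_{ik} ≥ ½ for k < i and A_{ik} ≤ −½ otherwise. Moreover,

$$A_{ik}=(u_i-u_1)\cdot f(x_k)+(\theta_1-\theta_i)+A_{1k}.$$

Each of the first two terms has absolute value at most 2r. Since A_{1k} < 0 < A_{nk}, it follows that |A_{1k}| ≤ 4r. Hence A_{ik} = α_i·β_k, where

$$\alpha_i=(u_i-u_1,\ \theta_1-\theta_i,\ 4r),\qquad \beta_k=\bigl(f(x_k),\ 1,\ A_{1k}/(4r)\bigr),$$

and these vectors satisfy ‖α_i‖² ≤ 24r² and ‖β_k‖² ≤ 3.

The matrix with entries 1/(i − k − ½) has operator norm at most π. This is Hilbert's inequality: the matrix is a section of the Toeplitz operator whose symbol is a multiple of exp(t√−1/2) on (0, 2π), with modulus π. Applying it in each coordinate and then using Cauchy–Schwarz gives

$$\sum_{i,k}\frac{A_{ik}}{i-k-\frac12}\le\pi\sqrt{24r^2n}\,\sqrt{3(n-1)}\le12\pi r(n-1).$$

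Every term on the left is at least 1/(2|i − k − ½|). For fixed k, the t-th smallest value of |i − k − ½| is at most t. So the left side is at least (n − 1)(ln n)/2, and r ≥ (ln n)/(24π) ≥ (ln n)/80. Together with (2), this proves the lemma. ∎

The sum S = Σ_{n≥1} 2^{−ψ(n)/2} is finite and exceeds 1. Put C₀ = 9S².

**Lemma 6.** *With budget K, Explore makes at most λ^K calls, including the initial one, where we may take:*

1. *λ = cd, under either margin;*
2. *λ = C₀c²d^{1/ψ(s)}, under a global margin with s ≥ 1;*
3. *λ = C₀c², under a global margin with s ≥ 1 and ψ(s) > K.*

*Proof.* We show by induction on ⌊E⌋ that a call with budget E ≤ K accounts for at most λ^E calls. If E < 1, it has no subcalls by (2). Otherwise it accounts for at most 1 + Σ_y λ^{E−D(a,y)} calls, where y ranges over its subcalls and D is evaluated at removal. It suffices to prove

$$\lambda^{-1}+\sum_y\lambda^{-D(a,y)}\le1 .$$

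At most (c − 1)d nodes pass through the queue, so case 1 follows from (2).

In the other cases λ^{−1} ≤ 1/3. By Lemma 5, a node removed while |Q| > cs has D(a, y) ≥ ψ(s). In case 3 such nodes give no subcalls. In case 2 they contribute at most cdλ^{−ψ(s)} ≤ 1/3.

In the final loop the queue shrinks by one at each removal. By Lemma 5, these removals contribute at most

$$c\sum_{n\ge1}\lambda^{-\psi(n)}\le c\,\lambda^{-1/2}S\le\tfrac13 .\qquad∎$$

### 4.3. Breadth-First Search

The breadth-first learner starts with w = 0. At each depth it keeps the b candidates with the smallest D(w, v). After a mistake it sets w ← proj(w, v), where v is the target that was pruned and V(v) is taken at the time of pruning. It does not need to know Γ.

**Theorem 2.** *With one target path per instance, this learner makes at most Γ²/max{1, log_λ(b + 1)} mistakes. Here λ = cd under a level margin and λ = C₀c² under a global margin.*

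*Proof.* Suppose that the target v is pruned, and let E = D(w, v). There are b + 1 candidates z with D(w, z) ≤ E. Run Explore(I, w, E) on the tree formed by these candidates and their ancestors, with s chosen so that ψ(s) > E.

This run does not depend on which candidate is regarded as the goal. By Lemma 4, each candidate ends the chain of some call, so there are at least b + 1 calls. Lemma 6 gives E ≥ log_λ(b + 1), and (2) gives E ≥ 1.

By (1), the update decreases ‖w\* − w‖² by at least E. This quantity is initially at most Γ². ∎

The same learner also has the best possible leading constant.

**Theorem 3.** *Fix c, d, b < c^d and either margin, with one target path per instance. As Γ → ∞, the worst-case number of mistakes of this learner is (1 + o(1))M.*

*Proof.* Consider trees with branching at most c, features within distance 1, and b + 1 leaves at a common depth at most d. Let E\* be the infimum of those E for which such a tree and a vector a exist with the following property: for each leaf z, some u_z with ‖u_z − a‖² ≤ E has margin 1 for the path to z. Counter Example 2 with q = d shows that E\* is finite. The preceding proof shows that E\* ≥ 1 and that our learner makes at most Γ²/E\* mistakes.

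Fix E > E\* and a corresponding tree. Extend its leaves to depth d by repeating their features. For large Γ, put η = Γ^{−1/2} and μ² = 1 − η²‖a‖². In round i, present this tree with η(a·f(v)) in one shared coordinate and μf(v) in fresh coordinates. The new features are within distance 1.

Any deterministic learner misses some leaf z_i, which we declare to be the goal. The vector

$$w^*=\bigl(1/\eta,\ (u_{z_1}-a)/\mu,\ \dots,\ (u_{z_T}-a)/\mu\bigr)$$

reproduces the scores of u_{z_i} in round i. Its squared norm is at most Γ + TE/μ². Thus M ≥ ⌊μ²(Γ² − Γ)/E⌋. Let Γ → ∞ and then E → E\*. ∎

### 4.4. Best-First Search

The best-first learner starts with w = 0 and runs Explore(I, w, K). After a mistake it projects w onto the set of vectors with margin 1 on the generated nodes.

**Theorem 4.** *With one target path per instance and h ≥ d, some best-first learner of width b and horizon h makes O(Γ²/(1 + G)) mistakes, for G as in Figure 1.*

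*Proof.* Put K = εG for a sufficiently small absolute constant ε. If K < 1, use Theorem 2 with width 1, which needs only d steps. Now assume K ≥ 1.

By Lemma 4, each projection moves w by squared distance more than K. As in (1), it decreases ‖w\* − w‖² by at least that much. So there are at most Γ²/K mistakes. It remains to choose s so that

$$c(s+1)(K+1)\le b\qquad\text{and}\qquad d\,\lambda^K\le h .$$

Under a level margin, take s = 0. Then c(K + 1) ≤ 2εb ≤ b and d(cd)^K ≤ (cd)^{2K} ≤ h.

Under a global margin, take s = ⌈√(2 + ξ)⌉. Since K ≤ εH min{ξ, ln²(2 + ξ)}, the width is at most

$$8\varepsilon cH\min\{\xi,\ln^2(2+\xi)\}\sqrt{2+\xi}=O(\varepsilon cH\xi)=O(\varepsilon b).$$

This is at most b for small ε.

For the horizon, K ≤ ε log_c(h/d) gives (C₀c²)^K ≤ (h/d)^{1/2}. If ψ(s) > K, case 3 of Lemma 6 finishes the proof. Otherwise, since ψ(s) ≥ (ln(2 + ξ)/160)²,

$$1\le K/\psi(s)\le160^2\varepsilon H\le H/4 .$$

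Thus H ≥ 4 and d^{K/ψ(s)} ≤ d^{(H−1)/2} = (h/d)^{1/2}. Case 2 of Lemma 6 gives λ^K ≤ h/d. ∎

Theorems 2 and 4 complete the proof of Theorem 1.

## 5. Convergence for Ambiguous Training Data

We now allow several target paths, and require that every target of depth less than d has a target child. A round is a mistake if no target of depth d enters the beam.

Under the *beam margin* (b′, δ₁, δ₂) of Xu and Fern (2007), a unit vector ranks every target at least δ₁ above every non-target of the same depth, apart from at most b′ exceptional non-targets at that depth. Each target's lead over an exception lies in [−δ₂, δ₁). Put Γ = R/δ₁ and b\* = (1 + δ₂/δ₁)b′.

For b > b\*, their Theorem 9 gives the bound Γ²(1 − b\*/b)^{−2}, which never falls below Γ². The optimal bound keeps decreasing. Let b₀ = ⌊2b\*⌋ + 1, and for b ≥ b₀ define

$$K=1+\left\lfloor\frac{\log(b/b_0)}{\log(1+cdb_0)}\right\rfloor .$$

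**Theorem 5.** *Under a beam margin, for b ≥ b₀, some breadth-first learner makes at most 4Γ²/K mistakes. If also d ≥ d₀ and b ≤ 2^{√d}, then every breadth-first learner can be forced to make ⌊Γ²/(C′K)⌋/8 expected mistakes, where C′ depends only on δ₂/δ₁.*

*Proof.* Rescale so that R = δ₁ = 1 and ‖w\*‖ ≤ Γ. The learner starts with w = 0 and simulates runs of the Xu–Fern update under guessed feedback.

A run holds a set of at most b₀ nodes and a vector u, starting from ({I}, w). At each depth it generates the children of its set and finds the set B′ of the best b₀ under u. It then either moves to (B′, u) or makes a *guess*. A guess selects a child y ∉ B′ and moves to ({y}, u + Δ/2), where

$$\Delta=f(y)-\frac1{b_0}\sum_{v\in B'}f(v).$$

There are at most (1 + cdb₀)^{K−1} ≤ b/b₀ runs with fewer than K guesses. The learner's beam is the union of their sets.

The *honest* run guesses exactly when B′ contains no target, and then selects a target y. At each such guess, u·Δ ≤ 0, ‖Δ‖ ≤ 1 and w\*·Δ ≥ 1 − b\*/b₀ ≥ ½. The guess therefore decreases ‖u − w\*‖² by at least ¼. In a round with a mistake, the honest run makes at least K guesses, and the learner adopts its final vector. This proves the upper bound.

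For the lower bound, Counter Example 3 is hard with cost O(1 + log_{cd} b) and needs no exceptions. We also modify Counter Example 2(a). Let ℓ = 1 + ⌊log_c(b′ + 1)⌋. Give each node the feature of its deepest ancestor, possibly itself, whose depth is a multiple of ℓ and at most q. Put weight √2 on each coordinate used by a target.

At every depth, at most c^{ℓ−1} − 1 ≤ b′ non-targets tie with the target, and the others trail it by 1. The cost is

$$2(1+\lfloor q/\ell\rfloor)=O\Bigl(1+\frac{\log b}{\log(c(b'+1))}\Bigr).$$

The smaller of the two costs is O(1 + log b / log(cd(b′ + 1))), which is O(K) for fixed δ₂/δ₁. The proof of Lemma 1 now applies. ∎

With b′ = 0, this extends the first row of Figure 1 to any number of target paths.

## 6. Summary

We determined, up to constant factors, how much search can improve the (R/γ)² mistake bound on deep trees with one target path, for width and horizon at most 2^{√d}. Linear ranking functions fixed before the search allow no improvement. For unrestricted learners, a global margin is worth much more than a level margin. Under a global margin, best-first search trades width against horizon through a squared logarithm. We also obtained a breadth-first learner whose leading constant is optimal among deterministic learners, and matching breadth-first bounds for ambiguous data when b > 2b\* and δ₂/δ₁ is fixed. Whether the best-first and global-margin upper bounds extend to several target paths is not settled here.
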